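# A Quadratic Advantage of Curriculum Learning on Parities with Mixed Inputs, and Its Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbe, Cornacchia and Lotfi proved that, on a mixture of sparse and dense inputs, taking the sparse samples first reduces the number of noisy gradient steps needed to learn a parity. They left open whether a curriculum can save samples, and whether the gradient noise can be removed. We determine how large such a separation can be when the learner is limited only by its memory. Sorting $m$ samples into $r$ difficulty levels saves at most a factor $\min\{r,m\}$ in the number of samples read. Parities with mixed inputs, sorted by Hamming weight, attain the factor $r$ up to a constant and the factor $m$ up to logarithms. In particular, a network with $P$ parameters learns in one SGD pass over $m=\tilde O(P)$ sorted samples, while in random order every learner with $P^{100}$ bits of memory must read $\tilde\Omega(m^2)$ samples. The lower bound is unconditional. It covers noiseless finite-precision training with any architecture and optimizer, on fresh samples or over many epochs of a once-shuffled dataset.

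## 1 Introduction

A student who meets an exercise before its prerequisites gains little from it, unless she can remember it until she is ready. *Curriculum Learning (CL)* applies this observation to machines by presenting the training samples from easy to hard [Elm93, BLCW09].

Abbe, Cornacchia and Lotfi [ACL23] separated curriculum training from standard training on a common distribution. Their targets are parities on $d$ bits, and a small fraction $\rho$ of their inputs is sparse. A network that starts with the sparse inputs learns in $\tilde O(d)$ steps, while noisy SGD on unordered data needs polynomially more. This separation has two limitations, both noted by its authors. The lower bound requires gradient noise. Also, the step count excludes the roughly $d/\rho$ samples that the curriculum must scan, so no saving in samples follows. The authors ask for such a saving, and suggest studying curricula with several phases of increasing Hamming weight.

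This paper finds the best separation of this kind. We charge both training methods for every sample they read. The learner without a curriculum may use any update rule. It knows the input distribution and the difficulty score, so it can filter or reweight its samples. We bound only the number of bits it carries from one step to the next. Some restriction is necessary, since a learner that can store the dataset can sort it.

Under these rules, a curriculum with $r$ phases on $m$ samples saves at most a factor $\min\{r,m\}$. This follows from a short simulation, and it shows that two phases cannot give a large separation. Our main result is a matching lower bound. We construct mixtures of $r$ components of increasing Hamming weight on which one sorted pass is worth about $r$ shuffled passes. For networks of size $\tilde O(d)$, the size considered in [ACL23], the gap is $\tilde O(d)$ versus $\tilde\Omega(d^{3/2})$ samples. For sparser parities it is $m$ versus $\tilde\Omega(m^2)$, and no target, distribution or difficulty score can give a larger exponent.

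### 1.1 Related Literature

Cornacchia and Mossel [CM23] showed that a curriculum of product distributions makes parities easier than training on uniform inputs. Curricula of increasing Hamming weight were studied experimentally in [ABLR23]. The closest work to ours is [ACL23], from which we take the requirement that both methods use the same distribution. Other analyses concern particular training dynamics, in convex problems [WA20] or teacher-student models [SSS22]. Medvedev et al. [MAC+26] argue that, for parities, the overall training distribution is what matters, rather than the order. Experiments with matched exposure find that order can help [SA26] or hurt [Kot26]. In our examples the gain comes from order alone.

Raz [Raz16] proved that learning parities from uniform inputs requires quadratic memory or exponentially many samples. This was extended to sparse parities [KRT17], to problems whose matrix is an extractor [GRT18], and to a constant number of passes [LTWY23]. Zhang [Zha26] recently determined the tradeoff between memory and any number of passes for uniform parities. These bounds do not apply to our mixtures, which are learnable with small memory from polynomially many samples. We need to bound the *rate* of progress of a learner that eventually succeeds. From this literature we borrow the use of an extractor inequality and the comparison with randomly labelled data.

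The sequential structure of our examples resembles pointer chasing [NW93], which has been used for random-order streams [CCM08] and continual learning [CPP22]. Here, however, each large piece of the dataset contains samples of every level, and the pieces are correlated through the target. We use the density-restoring partition of Göös, Pitassi and Watson [GPW17], which Mao, Yang and Zhang [MYZ25] applied to pointer chasing. On the positive side, our SGD dynamics carries out the peeling decoder of erasure codes [Lub02]. Our simulation is a form of multi-pass sorting, as in [MP80].

## 2 Setting and Informal Contributions

We write $\log$ for $\log_2$. Fix integers $r\ge2$ and $q,\ell\ge1$, and put
$$w=2^\ell,\qquad k=rq,\qquad d=kw .$$
The $d$ input coordinates are divided into $k$ *groups* of size $w$. The groups are divided into $r$ consecutive *blocks* of $q$ groups. Coordinates within a group are indexed by $V=\{\pm1\}^\ell$. The targets are the $k$-parities that take one coordinate from each group:
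$$\chi_s(x)=\prod_{g=1}^k x_{g,s_g},\qquad s\in V^k,\quad x\in\{\pm1\}^d .$$

**Definition 1 (Graded mixture).** A distribution $\mathcal D=\frac1r\sum_{j=1}^r\mathcal D_j$ is a *graded mixture* if, under $\mathcal D_j$, blocks $1,\dots,j-1$ are uniform, block $j$ is independent of them, and all later coordinates equal $+1$. A sample drawn from $\mathcal D_j$ has *stage* $j$.

Our lower bound holds for every graded mixture. The positive results use two choices for block $j$ under $\mathcal D_j$.

- In the *dense mixture*, block $j$ is uniform.
- In the *probe mixture*, we choose a uniform group $g$ of block $j$ and a uniform $l\in[\ell]$. We set $x_{g,v}=v_l$ for all $v\in V$, and set the rest of the block to $+1$. We call $(g,l)$ the *probe*. For $w=2$, block $j$ contains a single $-1$.

In both cases, the mean Hamming weight (number of $-1$ entries) grows by $d/(2r)$ from one stage to the next. The *Hamming score* of $x$ is the stage whose mean weight is nearest to the weight of $x$.

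**Definition 2 (Learner).** A *learner with memory $M$* keeps a state in $\{0,1\}^M$. Its next state is an arbitrary function of its current state, the current mini-batch, the step number, and a random seed independent of the data. Its final state and seed determine a predictor $\hat f:\{\pm1\}^d\to\{\pm1\}$.

For example, a network with $P$ trainable parameters of $p$ bits each, trained by SGD or Adam, has memory $O(Pp)$.

**The Two Training Methods.** The dataset consists of i.i.d. samples $(x,\chi_s(x))$ with $x\sim\mathcal D$.

- *Curriculum training.* A dataset of $m$ samples is sorted by a score with $r$ values, keeping ties in their original order. It is read once, one sample at a time.
- *Standard training.* A dataset of any size is cut into consecutive mini-batches, which are read cyclically. We write $T$ for the number of samples read, counting repetitions. If the dataset has at least $T$ samples, this is online training on fresh samples.

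**Informal Statement of the Results.**

**Theorem 1 (Corollary 2, Informal).** *There are graded mixtures on which sorting by Hamming score gives the following separations.*

| Learner with curriculum | Sorted samples | Memory allowed without curriculum | Samples read without curriculum |
|---|---|---|---|
| SGD, ReLU network of size $O(d)$ | $O(d\log d)$ | $\tilde O(d)$ | $\tilde\Omega(d^{3/2})$ |
| SGD, network with $P$ parameters | $m=O(P\log P)$ | $P^C$, any fixed $C$ | $\Omega(m^2/\log^5m)$ |
| Blockwise Gaussian elimination | $m=2d$ | the same as with curriculum | $\Omega(rm)$ |

**Theorem 2 (Theorem 6, Informal).** *For any learning problem, curriculum training on $m$ samples with $r$ phases can be simulated by standard training with $\min\{r,m\}\cdot m$ samples and about twice the memory.*

**Scope of the Results.** Our examples differ from those of [ACL23]. The number of phases grows, as Theorem 2 requires. The degree $k$ grows too, and our network is not fully connected. In the second row of the table, the memory is smaller than the length of one input, although the learner may process a $1/\mathrm{polylog}(m)$ fraction of the $m$ samples at once.

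## 3 Positive Results for Curriculum Training

**The Network.** There are $P=k\ell$ trainable parameters $\theta_{g,l}\in[-1,1]$. The first layer has one unit per group:
$$h_g(x;\theta)=\sum_{v\in V}x_{g,v}\prod_{l=1}^\ell\frac{1+\theta_{g,l}v_l}{2}.$$
This is a softmax attention head with keys $v$ and query $\operatorname{artanh}\theta_g$. For $w=2$ it is a linear unit with two inputs. The units are combined by a fixed binary tree of gates
$$(a,b)\mapsto\tfrac12\big(|a+b|-|a-b|\big)=\operatorname{sgn}(ab)\min\{|a|,|b|\}.$$
This gate is the min-sum rule of iterative decoding, and consists of four ReLUs. The output is
$$\mathrm{NN}(x;\theta)=\Big(\prod_g\operatorname{sgn}h_g\Big)\min_g|h_g| .$$
In particular, $\mathrm{NN}(x;s)=\chi_s(x)$.

**The Algorithm.** We use projected SGD on the hinge loss with learning rate $\gamma$. If $y\,\mathrm{NN}(x;\theta)<1$, we replace $\theta$ by $\theta+\gamma y\nabla_\theta\mathrm{NN}(x;\theta)$ and clip each coordinate to $[-1,1]$. Otherwise $\theta$ is unchanged. The algorithm is never told when a phase ends.

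**Theorem 3 (Main Positive Result).** *Consider the probe mixture, any target $\chi_s$, any initialization in $(-1,1)^P$, and any $\gamma,\delta\in(0,1]$. If*
$$m\ge P\big(4/\gamma+8\ln(P/\delta)\big),$$
*then one pass of projected SGD over $m$ samples sorted by Hamming score ends at $\theta=s$, except with probability at most $\delta+2m\exp(-d/(8r^2))$. For constant $\gamma$, memory $O(P)$ suffices.*

**Proof Outline.** Once the earlier blocks are learned, a sample with probe $(g,l)$ moves only $\theta_{g,l}$, and moves it toward $s_{g,l}$. So it suffices that each probe occurs $2/\gamma$ times. The details are in Appendix A.

A different learner avoids the logarithmic factor.

**Theorem 4 (Dense Mixture).** *Consider the dense mixture with $w=2$. A learner with memory $O(k+q^2)$ recovers any target from $m=4k$ samples sorted by Hamming score, except with probability at most $2r\exp(-q/2)+2m\exp(-d/(8r^2))$.*

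## 4 Negative Result for Standard Training

We prove the lower bound in a model that gives the learner more freedom than standard training.

**Definition 3 (Sharded training).** The dataset is cut into disjoint *shards* of at most $k/32$ samples. In each of $R$ *turns*, the learner has unrestricted access to one shard and unlimited working space. It retains $M$ bits at the end of each turn. The division into shards and the schedule are independent of the data. A shard may be read any number of times.

**Theorem 5 (Main Negative Result).** *Let $\mathcal D$ be a graded mixture with $q\ge200\log r$, and let $s$ be uniform in $V^k$. After $R\ge1$ turns of sharded training, every learner with memory $M$ satisfies*
$$\mathbb P\big(\hat f(x)=\chi_s(x)\big)\le\frac12+\frac Rr\left(4+\frac{128\,Mr^2}{dk}\right).$$
*The probability is over $s$, the data, the seed, and a fresh $x\sim\mathcal D$.*

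**Corollary 1.** *Under the same assumptions, standard training with batch size at most $k/32$ obeys this bound with $R=1+128T/k$. In particular, if $M=O(dk/r^2)$ and $r$ exceeds a sufficiently large constant, accuracy $3/4$ requires $T=\Omega(rk)$.*

In the next statement, "requires" refers to standard training to accuracy $3/4$, as in Corollary 1. The curriculum learners succeed with probability $1-o(1)$ as $d\to\infty$.

**Corollary 2 (Separations).** *Let $r$ be sufficiently large and let $\gamma$ be constant.*

1. *Take the probe mixture with $w=2$ and $d\ge20r^2\log d$. Curriculum SGD learns from $O(d\log d)$ samples. Every learner with memory $O(d^2/r^2)$ requires $\Omega(rd)$ samples.*
2. *For each fixed $C\ge2$, there is a probe mixture with $r$ stages on which curriculum SGD learns from $m=O(P\log P)$ samples. Every learner with memory $P^C$ requires $\Omega(m^2/\log^5m)$ samples.*
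3. *Take the dense mixture with $w=2$ and $d\ge20r^2\log d$. A curriculum learner with memory $O(d^2/r^2)$ learns from $m=2d$ samples. Every learner with memory $O(d^2/r^2)$ requires $\Omega(rm)$ samples.*

Part 1 with $r=\sqrt d/\mathrm{polylog}(d)$ is the first row of Theorem 1. With $r\approx d^\alpha$ for $0<\alpha<1/2$, it gives a polynomial separation against memory $d^{2-2\alpha}$.

**Proof Outline.** Alongside the learner's states, we reveal a growing prefix of $s$, chosen so that the rest of $s$ stays well spread. Call the end of this prefix the frontier. A shard contains only a small multiple of $q$ samples of each stage, so the samples near the frontier carry little information.

A sample with $n$ uniform blocks beyond the frontier has its label masked by an unknown parity of those blocks. We show that it contributes almost nothing, unless the states record $\Omega(nqw)$ bits about its input. Such a sample stays ahead of the frontier for at most $n$ turns. So each bit it contributes costs $\Omega(qw)$ recorded bits.

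On average, a turn therefore yields $O(q+M/(qw))$ bits about $s$, and the frontier advances by $O(1+M/(q^2w))$ blocks. Note that $q^2w=dk/r^2$. The proof is in Appendix B.

**Remark 1.** The dependence on memory is also nearly optimal. Let $b$ divide $r$, with $r/b$ large. Merging $b$ consecutive blocks gives a graded mixture with $r/b$ stages. Hence memory $b^2dk/r^2$ still forces $T=\Omega(rk/b)$.

Conversely, consider a dataset from the probe mixture in which all probes occur and all scores equal the stages. Memory $O(P+\ell b^2dk/r^2)$ suffices to learn in $r/b$ epochs. In each epoch, store one sample for each probe of the next $b$ blocks. Keep only those blocks of the input, and multiply the label by the known factors. Then solve for the $b$ blocks in order.

## 5 Upper Limit on the Advantage of Curriculum Training

The following result holds for every distribution of labelled samples. The score may depend on the label.

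**Theorem 6 (Simulation).** *Let a learner with memory $M$ be trained on $m$ i.i.d. samples sorted by a score with values in $[r]$. Its output distribution can be reproduced exactly, with memory $2M+O(\log(rm))$, in either of two ways:*

1. *by at most $\min\{r,m\}$ epochs over the same unsorted dataset;*
2. *by one pass over fresh samples, reading at most $\min\{r,m\}\cdot m$ of them in expectation.*

The proof is in Appendix C. Part 3 of Corollary 2 shows that the factor $r$ is optimal up to a constant. Part 2 shows that the factor $m$ is optimal up to logarithms.

**Remark 2.** By the first simulation, a curriculum cannot reduce the number of *distinct* samples when epochs are free. This is why we count samples read. Also, any large sample advantage of a two-phase curriculum must depend on the particular network or optimizer. For instance, an online learner can run the scheme of [ACL23] by skipping dense samples until the first phase is over.

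## 6 Conclusion

Against learners limited only by memory, the largest possible advantage of sorting by difficulty is quadratic, up to logarithmic factors. It is attained by SGD on a parity target, with samples sorted by Hamming weight.

Two questions remain. Our lower bound allows reshuffling within shards and reordering the shards. It does not cover a new global shuffle in each epoch, or sampling with replacement from a small dataset. Also, when the memory can hold a whole input, our best exponent is $3/2$. We do not know whether parities attain the exponent $2$ in that regime.

## A Proofs of Theorems 3 and 4

In both mixtures, the weight of a sample of a given stage is a constant plus a sum of at most $d$ fair bits. By Hoeffding's inequality, it deviates from its mean by at least $d/(4r)$ with probability at most $2\exp(-d/(8r^2))$. So every score equals the corresponding stage, except with probability $2m\exp(-d/(8r^2))$.

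### A.1 Proof of Theorem 3

Each of the $P$ probes has probability $1/P$. By the Chernoff bound, all probes occur at least $m/(2P)\ge2/\gamma$ times, except with probability $P\exp(-m/(8P))\le\delta$. Assume this event, and assume that all scores equal the stages.

We show by induction that, when stage $j$ begins, the parameters of the earlier blocks agree with $s$ and all others have their initial values. During stage $j$ we also maintain $s_{g,l}\theta_{g,l}\in(-1,1]$ for the parameters of block $j$.

Consider a sample of stage $j$ with probe $(g,l)$. Then $h_g=\theta_{g,l}$ identically in $\theta$. For a group $g'$ in an earlier block, $h_{g'}=x_{g',s_{g'}}$. All remaining units equal $1$. Let $c\in\{\pm1\}$ be the product of the units other than $h_g$. Then
$$y=c\,s_{g,l},\qquad \mathrm{NN}(x;\theta)=c\,\theta_{g,l}.$$

If $\theta_{g,l}=s_{g,l}$, there is no update. Otherwise $|\theta_{g,l}|<1$. In a neighbourhood of $\theta$, the other units then keep their signs and exceed $|h_g|$ in absolute value. So $\mathrm{NN}=c\,\theta_{g,l}$ throughout that neighbourhood. The update changes only $\theta_{g,l}$, and
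$$s_{g,l}\theta_{g,l}\ \longleftarrow\ \min\{1,\ s_{g,l}\theta_{g,l}+\gamma\}.$$
After $\lceil2/\gamma\rceil$ occurrences of the probe, $\theta_{g,l}=s_{g,l}$. This completes the induction.

Each parameter is determined by its initial value, which is part of the seed, and by an update count of at most $\lceil2/\gamma\rceil$. This gives the memory bound. ∎

### A.2 Proof of Theorem 4

Each stage has $4q$ samples in expectation. By the Chernoff bound, all stages have at least $2q$, except with probability $r\exp(-q/2)$. For $w=2$,
$$y\prod_gx_{g,+1}=\prod_{g:\,s_g=-1}x_{g,+1}\,x_{g,-1}.$$
So, once the earlier blocks are known, a sample of stage $j$ gives a linear equation over $\mathbb F_2$ in the $q$ unknown bits of block $j$, with uniform coefficients. The learner stores $2q$ such equations, solves them and discards them. A union bound over nonzero kernel vectors shows that they have full rank except with probability $2^{-q}\le\exp(-q/2)$. Summing over the stages and adding the probability of a wrong score proves the theorem. ∎

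## B Proof of Theorem 5

### B.1 Proof Setup

Put $\beta=q/16$. The assumption on $q$ gives
$$\beta\ge12\ln r,\qquad \beta\ge3+\log(r+1).\tag{1}$$
Fix the seed and the schedule, so that the learner is deterministic. Discard the shards that are never read. At most $R$ remain.

Write the input of sample $i$, of stage $j_i$, as $x_i=(a_i,u_i,\mathbf 1)$. Here $a_i$ consists of the $j_i-1$ uniform blocks, and $u_i$ is block $j_i$. The *layout* is the list of all pairs $(j_i,u_i)$. It is *good* if every shard has at most $\beta$ samples of each stage.

Each of these counts is binomial with mean at most $k/(32r)=\beta/2$. By the Chernoff bound and (1),
$$\mathbb P(\text{the layout is not good})\le Rr\exp(-\beta/6)\le R/r.\tag{2}$$
Until the last step of the proof, we condition on a fixed good layout. The target $s$ and all the $a_i$ remain independent and uniform.

**Partly random labels.** Number the samples of each shard in nondecreasing order of stage. A *value* of the shard is a list $X=((a_i,y_i))_i$ with arbitrary labels. We write $X_{<i}$ for its entries before $i$. Extend the learner's update maps to all values, if necessary.

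For $0\le F\le r$, let $\mu_F$ be the following law on values. The $a_i$ are independent and uniform. Samples of stage at most $F$ have label $\chi_s(x_i)$, and the others have independent uniform labels. Thus $\mu_r$ is the true law given $s$, while $\mu_F$ depends only on $s_{\le F}$, the first $F$ blocks of $s$. With $\xi_i=y_i\chi_s(x_i)$, we have for $F\le F'$
$$\mu_{F'}(X)=\mu_F(X)\prod_{i:\,F<j_i\le F'}(1+\xi_i)\ \le\ 2^{\beta(F'-F)}\mu_F(X).\tag{3}$$

**Consistent values.** Let $z_t$ be the state after turn $t$. When discussing turn $t$, the symbols $X$ and $\mu_F$ refer to the shard read at that turn. Let $E_t$ be the set of its values that take $z_{t'-1}$ to $z_{t'}$ at every turn $t'\le t$ at which it is read. Define $E_t^-$ in the same way using $t'<t$.

Given $s$, the shards are independent, and prescribing a sequence of states imposes a separate condition on each shard. Hence
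$$X\mid(s,z_1,\dots,z_{t-1})\sim\mu_r(\cdot\mid E_t^-),\qquad X\mid(s,z_1,\dots,z_t)\sim\mu_r(\cdot\mid E_t).\tag{4}$$

### B.2 The Frontier

Let $\Lambda=q\ell$ be the number of bits in a block of $s$. Write $s_{(F,F+n]}$ for blocks $F+1,\dots,F+n$. A law $\nu$ of $s$ is *$F$-spread* if $s_{\le F}$ is constant under $\nu$ and
$$\nu\big(s_{(F,F+n]}=c\big)\le2^{-(\Lambda-2\beta)n}\qquad\text{for all }c\text{ and all }1\le n\le r-F.$$
The next lemma is a prefix version of the partition in [GPW17]. Below, $H$ denotes entropy and $I$ mutual information.

**Lemma 1.** *Suppose that $s_{\le G}$ is constant under $\nu$. The support of $\nu$ can be partitioned into cells $A$, with integers $0\le n(A)\le r-G$, so that $\nu(\cdot\mid A)$ is $(G+n(A))$-spread. Moreover, the cell $A$ containing $s\sim\nu$ satisfies*
$$H(A)\le(\Lambda-2\beta)\,\mathbb E\,n(A)+2 .$$

*Proof.* Let $Y$ be the part of the support not yet assigned. Choose the largest $n\le r-G$ for which some $c$ satisfies
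$$\nu\big(s_{(G,G+n]}=c\mid Y\big)\ge2^{-(\Lambda-2\beta)n}.$$
The value $n=0$ always qualifies. Create the cell $A=Y\cap\{s_{(G,G+n]}=c\}$, put $n(A)=n$ and $Y_A=Y$, and repeat.

If $\nu(\cdot\mid A)$ were not $(G+n)$-spread, we could extend $c$, contradicting maximality. Also,
$$\log\frac1{\nu(A)}\le(\Lambda-2\beta)n(A)+\log\frac1{\nu(Y_A)}.$$
The intervals $(\nu(Y_A)-\nu(A),\nu(Y_A)]$ partition $(0,1]$. So the mean of the last term is at most $\int_0^1\log(1/u)\,du<2$. ∎

We now define a transcript $\Pi_t$ and a *frontier* $F_t$. They are used only in the analysis. Start with $\Pi_0$ empty and $F_0=0$, and let $\Pi_t=(\Pi_{t-1},z_t,\Gamma_t)$, where $\Gamma_t$ is defined as follows.

- If $F_{t-1}=r$, then $\Gamma_t$ is empty and $F_t=r$.
- Otherwise, $\Gamma_t$ first reveals block $G=F_{t-1}+1$ of $s$. Apply Lemma 1 to the law of $s$ given $\Pi_{t-1}$, $z_t$ and this block. Then $\Gamma_t$ also reveals the cell $A$ containing $s$, and $F_t=G+n(A)$.

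The law of $s$ given $\Pi_t$ is $F_t$-spread. The frontier increases strictly until it reaches $r$. The transcript $\Pi_t$ is a function of $(s,z_1,\dots,z_t)$, so (4) also holds when we condition on $(s,\Pi_{t-1})$ and $(s,\Pi_t)$, respectively.

Put $\Delta_t=F_t-F_{t-1}$. The first revealed block has entropy at most $\Lambda$, so Lemma 1 gives
$$H(\Gamma_t\mid\Pi_{t-1},z_t)\le(\Lambda-2\beta)\,\mathbb E\Delta_t+2\beta+2.$$
On the other hand, $H(s\mid\Pi_R)\le\Lambda\,\mathbb E(r-F_R)$, and so $I(s;\Pi_R)\ge\Lambda\,\mathbb EF_R$. The chain rule now yields
$$2\beta\,\mathbb EF_R\le\sum_{t=1}^RI(s;z_t\mid\Pi_{t-1})+R(2\beta+2).\tag{5}$$

### B.3 A Correlation Bound

If $a$ consists of some initial blocks of an input, we write $\chi_s(a)=\chi_s(a,\mathbf 1)$. Expectations $\mathbb E_a$ and norms are taken under the uniform measure.

**Lemma 2.** *Let $\nu$ be $F$-spread and let $1\le n\le r-F$. Let $f$ be a real function of the first $F+n$ input blocks, with $\|f\|_1\le1$ and $\|f\|_\infty\le2^{2\beta wn}$. Then*
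$$\mathbb E_{s\sim\nu}\big|\mathbb E_a\,f(a)\chi_s(a)\big|\le2^{-2\beta n}.$$

*Proof.* Since $s_{\le F}$ is constant, we may multiply $f$ by the corresponding parity and average out the first $F$ blocks. This increases neither norm. So assume $F=0$.

First let $s$ be uniform. Then
$$\mathbb E_s\big(\mathbb E_af(a)\chi_s(a)\big)^2=\mathbb E_{a,a'}f(a)f(a')\kappa(a,a'),\qquad \kappa(a,a')=\prod_{g=1}^{qn}\frac1w\sum_{v\in V}a_{g,v}a'_{g,v}.$$
For fixed $a$, the factors of $\kappa$ are independent copies of $S$, the mean of $w$ independent uniform signs. As $w$ is even, comparison with Gaussian moments and the AM–GM inequality give
$$\mathbb E S^w\le(w-1)!!\,w^{-w/2}\le(w/2)^{w/2}w^{-w/2}=2^{-w/2}.$$
Hence $\|\kappa(a,\cdot)\|_w\le2^{-qn/2}=2^{-8\beta n}$. Also,
$$\|f\|_{w/(w-1)}\le\|f\|_1^{1-1/w}\|f\|_\infty^{1/w}\le2^{2\beta n}.$$
Hölder's inequality in $a'$, followed by $\|f\|_1\le1$, bounds the second moment above by $2^{-6\beta n}$.

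Under $\nu$, the relevant $n$ blocks of $s$ have density at most $2^{2\beta n}$ relative to the uniform law. So the second moment under $\nu$ is at most $2^{-4\beta n}$. Cauchy–Schwarz completes the proof. ∎

### B.4 Bounding the Number of Heavy Samples

Define the reference law
$$\omega_t=\mu_{F_t}(\cdot\mid E_t).$$
It is well defined by (3), and it is determined by $\Pi_t$.

A sample $i$ of the shard read at turn $t$ has *distance* $n_{i,t}=j_i-1-F_t$. It is *far* if $n_{i,t}\ge1$. Let $p_{i,t}(\cdot\mid X_{<i})$ be the conditional density of $a_i$ under $\omega_t$, relative to the uniform law. Set this density to $1$ if $X_{<i}$ has probability zero. A far sample is *heavy* if
$$p_{i,t}(a_i\mid X_{<i})>2^{2\beta w\,n_{i,t}},$$
and *light* otherwise. For a fixed transcript, these definitions apply to every value $X$. Let $K_t(X)$ be the number of heavy samples, and write $K_t$ for its value on the actual shard.

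**Lemma 3.** $\displaystyle\sum_{t=1}^R\mathbb EK_t\le\frac{R(M+1)}{\beta w}$.

*Proof.* Put $\lambda=\beta w\ge2\beta$ and fix $s$. Then $\Pi_R$ takes at most $2^{RM}$ values. Fix one of them, $\pi$. Draw the data from its true law given $s$, *without* conditioning on $\Pi_R=\pi$. Let $c_i(\pi)$ be the number of turns at which sample $i$ is heavy according to $\pi$.

Whenever sample $i$ is far, its distance is a positive integer, and these distances differ from turn to turn. So if $c_i(\pi)\ge1$, the sample is heavy at some distance at least $c_i(\pi)$. Therefore
$$2^{\lambda c_i(\pi)}\le1+\sum_t2^{\lambda n_{i,t}}\,\mathbf 1\{i\text{ is heavy at turn }t\},$$
where the sum is over the turns at which $i$ is read and is far.

Expose the samples in order, shard by shard. Given the earlier samples, $a_i$ is uniform, and it determines $c_i(\pi)$. By Markov's inequality, sample $i$ is heavy at turn $t$ with conditional probability at most $2^{-2\lambda n_{i,t}}$. Thus
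$$\mathbb E\big[2^{\lambda c_i(\pi)}\mid s,\text{ earlier samples}\big]\le1+\sum_{n\ge1}2^{-\lambda n}\le1+2\cdot4^{-\beta}.$$
There are at most $Rk/32=R\beta r/2$ samples. Using $\beta\le2^\beta$ and $r\le2^\beta/8$, we get
$$\mathbb E\big[2^{\lambda\sum_ic_i(\pi)}\mid s\big]\le\exp\big(R\beta r4^{-\beta}\big)\le2^R.$$

Finally, $\sum_tK_t=\sum_ic_i(\Pi_R)$. Summing the last bound over all $\pi$ gives
$$\mathbb E\big[2^{\lambda\sum_tK_t}\mid s\big]\le2^{R(M+1)}.$$
Jensen's inequality completes the proof. ∎

### B.5 Bounding the Information Gained in One Turn

The next lemma shows that, beyond the frontier, only the heavy samples and one stage distinguish true labels from random ones.

**Lemma 4.** $\displaystyle\mathbb E\log\frac{\mu_r(E_t)}{\mu_{F_t}(E_t)}\le\mathbb EK_t+\beta+1$.

*Proof.* Condition on $\Pi_t$ and drop the index $t$. The objects $F$, $E$ and $\omega$ are now fixed, and $s$ has an $F$-spread law $\nu$. For a far sample, put $\eta_i=\xi_i\mathbf 1\{i\text{ is light}\}$, and define
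$$\psi(s)=\mathbb E_{X\sim\omega}\prod_{i\text{ far}}(1+\eta_i).$$
Each factor $1+\xi_i$ lies in $[0,2]$, and at most $\beta$ samples have stage $F+1$. So (3) and (4) give
$$\frac{\mu_r(E)}{\mu_F(E)}\;\mathbb E\big[2^{-K}\mid s,\Pi\big]=\mathbb E_\omega\Big[2^{-K(X)}\prod_{i:\,j_i>F}(1+\xi_i)\Big]\le2^\beta\psi(s).$$
By Jensen's inequality,
$$\log\frac{\mu_r(E)}{\mu_F(E)}\le\mathbb E[K\mid s,\Pi]+\beta+\log\psi(s).$$
By concavity of the logarithm, it now suffices to show that $\mathbb E_\nu\psi\le2$.

Expand the product by telescoping:
$$\psi(s)=1+\sum_{i\text{ far}}\mathbb E_\omega[Z_i\eta_i],\qquad Z_i=\prod_{i'<i,\ i'\text{ far}}(1+\eta_{i'}).$$
The variable $Z_i$ is a function of $(s,X_{<i})$. The far samples before $i$ belong to the $n_i$ stages $F+2,\dots,j_i$, so $0\le Z_i\le2^{\beta n_i}$.

The factor of $\chi_s(x_i)$ coming from $u_i$ is a sign that does not depend on $X$. Therefore
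$$\big|\mathbb E_\omega[\eta_i\mid X_{<i}]\big|=\big|\mathbb E_af(a)\chi_s(a)\big|,$$
where
$$f(a)=p_i(a\mid X_{<i})\;\mathbf 1\big\{p_i(a\mid X_{<i})\le2^{2\beta wn_i}\big\}\;\mathbb E_\omega[y_i\mid X_{<i},a_i=a].$$
This function satisfies the hypotheses of Lemma 2 with $n=n_i$. Neither $f$ nor the law of $X_{<i}$ under $\omega$ depends on $s\sim\nu$. We may thus average over $s$ first, and obtain
$$\mathbb E_\nu\big|\mathbb E_\omega[Z_i\eta_i]\big|\le2^{\beta n_i}\,2^{-2\beta n_i}=2^{-\beta n_i}.$$
At most $\beta$ samples have any given distance. Hence
$$\mathbb E_\nu\psi\le1+\beta\sum_{n\ge1}2^{-\beta n}=1+\frac{\beta}{2^\beta-1}\le2.\qquad∎$$

**Lemma 5.** $I(s;z_t\mid\Pi_{t-1})\le\mathbb EK_t+\beta\,\mathbb E\Delta_t+\beta+1+\log(r+1)$.

*Proof.* By (4), the probability of $z_t$ given $(s,\Pi_{t-1})$ is $\mu_r(E_t)/\mu_r(E_t^-)$. As $z_t$ varies, the sets $E_t$ partition $E_t^-$. So
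$$Q(z_t\mid\Pi_{t-1})=\frac{\mu_{F_{t-1}}(E_t)}{\mu_{F_{t-1}}(E_t^-)}$$
is a probability distribution, and it is determined by $\Pi_{t-1}$. Mutual information is at most the expected log-likelihood ratio against any such distribution. Splitting this ratio into three factors gives
$$I(s;z_t\mid\Pi_{t-1})\le\mathbb E\log\frac{\mu_r(E_t)}{\mu_{F_t}(E_t)}+\mathbb E\log\frac{\mu_{F_t}(E_t)}{\mu_{F_{t-1}}(E_t)}+\mathbb E\log\frac{\mu_{F_{t-1}}(E_t^-)}{\mu_r(E_t^-)}.$$
Lemma 4 bounds the first term. By (3), the second is at most $\beta\,\mathbb E\Delta_t$.

For the third, fix $s$ and all the other shards. Then $X\sim\mu_r$. The possible sets $E_t^-$ are the fibres of the map $X\mapsto(z_1,\dots,z_{t-1})$, so they are disjoint. For every fixed $F$, it follows that
$$\mathbb E\,\frac{\mu_F(E_t^-)}{\mu_r(E_t^-)}=\sum_{\text{fibres }E:\ \mu_r(E)>0}\mu_F(E)\le1.$$
The ratio at the random index $F_{t-1}$ is at most the sum of the ratios over $F=0,\dots,r$. Its mean is therefore at most $r+1$, and Jensen's inequality bounds the third term by $\log(r+1)$. ∎

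### B.6 Bounding the Accuracy

Insert Lemma 5 into (5), and use $\sum_t\Delta_t=F_R$. This gives
$$\beta\,\mathbb EF_R\le\sum_t\mathbb EK_t+R\big(3\beta+3+\log(r+1)\big).$$
By Lemma 3 and (1),
$$\mathbb EF_R\le R\left(4+\frac{M+1}{\beta^2w}\right)=R\left(4+\frac{256(M+1)}{q^2w}\right).\tag{6}$$

Given $\Pi_R$, the predictor $\hat f$ is fixed and the law of $s$ is $F_R$-spread. Consider a test input $(a,u,\mathbf 1)$ of stage $j\ge F_R+2$. For each $u$, apply Lemma 2 to $a\mapsto\hat f(a,u,\mathbf 1)$ with $n=j-1-F_R$. It shows that the expected correlation of $\hat f$ with $\chi_s$ on this stage is at most $2^{-2\beta}\le1/r$. The remaining stages have total probability at most $(F_R+1)/r$. So, on a good layout,
$$\mathbb E[\hat f(x)\chi_s(x)]\le\frac{\mathbb EF_R+2}{r}.$$
Now remove the conditioning on the layout. By (2) and (6), and since $R\ge1$ and $q^2w\ge256$,
$$\mathbb E[\hat f(x)\chi_s(x)]\le\frac1r\left(5R+2+\frac{256R(M+1)}{q^2w}\right)\le\frac Rr\left(8+\frac{256M}{q^2w}\right).$$
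The accuracy equals $\frac12+\frac12\mathbb E[\hat f(x)\chi_s(x)]$, and $q^2w=dk/r^2$. This proves Theorem 5. ∎

### B.7 Proofs of the Corollaries

*Corollary 1.* Let $b$ be the largest multiple of the batch size that is at most $k/32$. Then $b\ge k/64$. Cut the dataset, of size $N$, into consecutive shards of size $b$, the last possibly shorter.

If $N\le b$, the whole training takes one turn. Otherwise, a full epoch takes $\lceil N/b\rceil\le2N/b$ turns, and a final partial epoch of $T'$ samples takes at most $1+T'/b$. So $R\le1+2T/b\le1+128T/k$. ∎

*Corollary 2.* If $d\ge20r^2\log d$, then $\exp(-d/(8r^2))\le d^{-3}$. In Theorem 3, take $\delta=1/P$ and $m=\Theta(P\log P)$. Since $P\le d$, the failure probability tends to zero.

In parts 1 and 3 we have $k=P=d/2$ and $q=d/(2r)\ge10r\log d$. Hence $q\ge200\log r$ for large $r$, and $k+q^2=O(d^2/r^2)$. Both parts follow from Theorems 3 and 4 and Corollary 1.

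For part 2, take $q=\lceil200\log r\rceil$, and let $w$ be the power of two in $[r^{C+1},2r^{C+1})$. Then
$$k=\Theta(r\log r),\qquad P=\Theta(r\log^2r),\qquad m=\Theta(r\log^3r).$$
For large $r$, we have $d\ge20r^2\log d$ and $P^C\le w\le dk/r^2$. Corollary 1 gives $T=\Omega(r^2\log r)=\Omega(m^2/\log^5m)$. ∎

## C Proof of Theorem 6

The simulator works in rounds. Between rounds it stores a threshold $\tau$, the state $z$ of the curriculum learner after all samples of score at most $\tau$, and the number $m'$ of samples that remain. Initially $\tau=0$ and $m'=m$.

In a round, it reads until it has seen $m'$ samples of score greater than $\tau$, ignoring all others. Among these it tracks the smallest score $\tau'$, the number $c$ of samples with that score, and the state $z'$ obtained from $z$ by processing them in order. When a smaller score appears, it restarts $c$ and $z'$. At the end of the round it sets
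$$(\tau,z,m')\leftarrow(\tau',z',m'-c).$$
It stops when $m'=0$. Each round increases $\tau$ and decreases $m'$, so there are at most $\min\{r,m\}$ rounds. The memory is $2M+O(\log(rm))$.

On the original dataset, each round takes one epoch and processes exactly the next nonempty score level. This proves part 1.

For part 2, consider an i.i.d. dataset of size $m$, and condition on the levels processed so far. The remaining $m'$ samples are i.i.d. from the sample distribution conditioned on a score greater than $\tau$. This is also the law of the samples that a round accepts from a fresh stream. By induction on the rounds, the two simulations have the same law.

It remains to bound the length of a round. Let $p(\tau)$ be the probability of a score greater than $\tau$, and let $N(\tau)$ be the number of such samples in the dataset. Given $N(0),\dots,N(\tau)$, the variable $N(\tau+1)$ is binomial with parameters $N(\tau)$ and $p(\tau+1)/p(\tau)$. So $N(\tau)/p(\tau)$, defined as $0$ when $p(\tau)=0$, is a nonnegative supermartingale starting at $m$.

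Let $\tau_i$ be the threshold at the start of round $i$, with $\tau_i=r$ if there is no such round. It is a bounded stopping time. By optional stopping, the expected number of fresh samples read in round $i$ is
$$\mathbb E\big[N(\tau_i)/p(\tau_i)\big]\le m .$$
Summing over at most $\min\{r,m\}$ rounds proves part 2. ∎
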